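# Priors for Amortized Inverse Problems: Almost Sure Path Continuity Forces Convexity up to Ellipsoidal Holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amortized Inverse Problem Optimization (AIPO) raises the weight of a generative prior in small steps. It provably finds a global minimizer if, among other conditions, the minimizer moves without jumps. We ask which priors have this property almost surely when the noise and the measurement matrix are Gaussian, and answer the question for all positive continuous densities that vanish at infinity. With at least as many measurements as pixels, the prior must be log-concave except on disjoint ellipsoidal holes of an explicit form, and every such prior works. With fewer measurements, but at least two, jumps are almost surely absent exactly when the problem is convex in measurement space. In denoising and inpainting, by contrast, the priors without jumps are weakly dense in all distributions. The classification is also a converse of the S-lemma.

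## 1 Introduction

A linear inverse problem asks for an image $x_T\in\mathbb R^n$ given the observation
$$y=Ax_T+e,$$
where $A\in\mathbb R^{m\times n}$ is known and $e$ is noise. With a normalizing flow of density $p_G$ as the prior (Asim et al., 2020; Whang et al., 2021), the maximum a posteriori (MAP) reconstruction is
$$x^*(\lambda)\in\operatorname*{argmin}_x\ \|y-Ax\|^2+\lambda R(x),\qquad R=\log\max p_G-\log p_G. \tag{1}$$

The loss is non-convex in general. Liu, Yang, Zhang and Lei (2023) propose AIPO, which increases $\lambda$ from $0$ to a target $\Lambda$ and starts each solve from the previous solution. They prove global convergence under three assumptions. Two are familiar: smoothness and a local error bound. The third says that $x^*(\lambda)$ is unique and Lipschitz in $\lambda$, and it is what turns local search into a global method.

Which priors satisfy the third assumption? If it is required for *every* denoising observation, the loss must be convex (Wang, 2010). But observations are random, so it is natural to ignore events of probability zero. At any one value of $\lambda$, the denoising minimizer is almost surely unique for every prior. One might therefore hope that many multimodal priors have almost surely continuous paths.

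We show that this hope is justified for denoising and inpainting, and fails under Gaussian measurements. For $m\ge n\ge2$, the only departure from log-concavity that survives is a family of ellipsoidal holes, in each of which the density is a function of one quadratic. For $2\le m<n$, the prior induced on the measurements must be log-concave, with no holes at all. We assume no differentiability and no particular architecture. To our knowledge, the almost sure question has not been answered before.

Section 2 reviews earlier work. Section 3 states the results and outlines the argument. Section 4 gives examples for the three tasks studied by Liu et al., and Section 5 concludes. Full proofs of the two theorems are in the appendix.

## 2 Backgrounds

### 2.1 Normalizing Flows

A flow pushes a simple distribution through a bijection $G$, so its density is available by a change of variables. We use only the density. A volume-preserving flow with a Gaussian base has exactly one mode, $G(0)$.

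### 2.2 Amortized Optimization and Hidden Convexity

Convergence proofs for continuation methods typically assume that the minimizers of consecutive problems are close (Hazan et al., 2016; Gargiani et al., 2020; Liu et al., 2023). The closest results on what this implies descend from the Bunt–Motzkin theorem: a closed set in $\mathbb R^n$ with unique nearest points is convex. Wang (2010) proves the analogue for functions: if $\|y-x\|^2+\lambda R(x)$ has a unique minimizer for every $y$, then it is convex. These results allow no exceptional $y$, and their conclusions fail when a null set is excluded.

A different line of work gives sufficient conditions under which a non-convex problem behaves like a convex one. The S-lemma gives strong duality for a quadratic objective with one strictly feasible quadratic constraint (see Pólik & Terlaky, 2007). Minimizers of a quadratic on a sphere are unique outside the "hard case" of Moré & Sorensen (1983). Yang et al. (2018) show that exact convex relaxations survive the removal of non-intersecting ellipsoids from the feasible set. Our sufficiency proof uses these ideas. The new part is necessity: there are no other examples.

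### 2.3 Representative Inverse Problems

In **denoising**, $A=I$. In **inpainting**, $A$ consists of some rows of $I$. In **noisy compressed sensing (NCS)**, $A$ has independent $\mathcal N(0,1/m)$ entries and $m<n$. We also consider Gaussian $A$ with $m\ge n$.

Throughout, $x_T$ is arbitrary and $e\sim\mathcal N(0,\sigma^2I)$ is independent of $A$, with $\sigma>0$. For Gaussian $A$, "almost surely" thus means for Lebesgue-almost every $(A,y)$.

## 3 Methodology

### 3.1 MAP Paths and Their Jumps

Fix $\Lambda>0$. We say that the path **jumps** if, for some $\lambda\in(0,\Lambda]$, two minimizers of (1) have different values of $R$. They then have different reconstruction errors too.

For a surjective $A$, the **profile** of $R$ is
$$R_A(u)=\min\{R(x):Ax=u\}.$$
The fitted measurements $Ax^*(\lambda)$ are the minimizers of $\|y-u\|^2+\lambda R_A(u)$.

### 3.2 Perforated Convex Functions

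**Definition 3.1.** A function $R\ge0$ is **perforated convex** if there are a convex function $h\ge0$ and at most countably many disjoint open ellipsoids, called **holes**,
$$H_j=\{q_j>0\},\qquad q_j(x)=1-(x-c_j)^\top\Sigma_j(x-c_j),\qquad \Sigma_j\succ0,$$
with the following properties:

- $h=0$ on every hole, and $R=h$ outside the holes.
- $R=g_j(q_j)$ on $H_j$, where $g_j:[0,1]\to[0,\infty)$ is continuous, convex and strictly increasing, with $g_j(0)=0$.

There may be no holes, in which case $R$ is convex. The shell $R(x)=(\|x\|^2-1)^2$ has one hole.

### 3.3 Theoretical Analysis

The first assumption is in force throughout. The second is the $C$-smoothness assumption of Liu et al. (2023), which we characterize.

**Assumption 3.2** (regularity of the prior). The density $p_G$ is positive, continuous and vanishes at infinity. Thus $R$ is continuous and coercive, and $\min R=0$.

**Assumption 3.3** (Lipschitz path). The minimizer $x^*(\lambda)$ is unique for every $\lambda\in(0,\Lambda]$ and is Lipschitz on this interval. The Lipschitz constant may depend on $(A,y)$.

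**Remark 3.4.** (i) Assumption 3.3 excludes jumps. (ii) Profiles are also continuous and coercive, with minimum $0$. Their sublevel sets are images of those of $R$, hence compact, and upper semicontinuity follows by using a right inverse of $A$.

We can now state the main results.

**Theorem 3.5.** *Let $m\ge n\ge2$ and let $A$ be Gaussian. The following are equivalent.*

*(a) Assumption 3.3 holds almost surely.*

*(b) Almost surely, the path does not jump.*

*(c) For every convex quadratic $f$ that is bounded below, $t\mapsto\min\{f(x):R(x)\le t\}$ is convex on $[0,\infty)$.*

*(d) $R$ is perforated convex.*

**Theorem 3.6.** *Let $2\le m<n$ and let $A$ be Gaussian. The following are equivalent.*

*(a) Almost surely, the path does not jump.*

*(b) $R_A$ is convex for every surjective $A\in\mathbb R^{m\times n}$.*

*(c) For every such $A$ and every $y$, $Ax^*(\lambda)$ is unique and Lipschitz on $(0,\Lambda]$.*

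*In particular, Assumption 3.3 holds almost surely only if (b) holds.*

**Remark 3.7.** (i) The boundary of a hole consists of global modes. So for $m\ge n\ge2$, a prior whose set of global modes contains no ellipsoidal surface satisfies Assumption 3.3 almost surely *if and only if it is log-concave*. This covers every prior with finitely many global modes, including every volume-preserving flow with a Gaussian base.

(ii) Condition (c) of Theorem 3.5 says that least squares under the constraint $R\le t$ has no Lagrangian duality gap for any $t>0$. The equivalence of (c) and (d) therefore lists all continuous coercive constraint functions that obey an S-lemma against convex quadratics.

(iii) Under Theorem 3.6(b), $x\mapsto R_A(Ax)$ is a convex minorant of $R$. Hence $R$ and its convex envelope have the same profile and the same optimal loss. In NCS, the guarantee for AIPO applies almost surely only when this convex relaxation is exact.

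*Proof sketch.* The absence of jumps implies a convexity property that is preserved under limits of $(A,y)$. It therefore passes from almost every problem to every problem, and then to the restriction of $R$ to any line. On a line, it forces each bump of $R$ to be symmetric. The moment identities of the X-ray transform turn this symmetry, on an open set of lines, into a quadratic equation for the level sets. Pivoting a chord about one endpoint shows that the quadric is an ellipsoid. Finally, when $m<n$, we rotate the kernel of $A$. A hole in the profile must close during the rotation, but its elliptical shape prevents this. ∎

## 4 Examples

### 4.1 Denoising and Inpainting

**Proposition 4.1.** *Let $S$ be finite and $R(x)=K\operatorname{dist}(x,S)^2$ with $K>0$. If $AA^\top=cI$ with $c>0$ and $A$ is injective on $S$, then Assumption 3.3 holds for almost every $y$. Consequently, the priors that satisfy it almost surely, for denoising and for every nonempty inpainting mask, are weakly dense among all distributions.*

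*Proof.* For $s\in S$, the function $\|y-Ax\|^2+\lambda K\|x-s\|^2$ has minimizer and minimum value
$$s+\frac{A^\top(y-As)}{c+\lambda K},\qquad \frac{\lambda K}{c+\lambda K}\|y-As\|^2.$$
The best $s$ does not depend on $\lambda$ and is unique for almost every $y$. This proves the first claim.

As $K\to\infty$, the prior converges weakly to the uniform distribution on $S$. Such distributions are weakly dense, even if distinct points of $S$ must differ in every coordinate. ∎

The proposition covers $m=1$, so the restriction to at least two measurements is necessary. It also covers NCS after both $A$ and $y$ are multiplied by $(AA^\top)^{-1/2}$, which gives the back-projection loss of Tirer & Giryes (2020). The rigidity in Theorem 3.6 is thus caused by the unequal singular values of $A$.

### 4.2 Noisy Compressed Sensing

**Two modes produce jumps.** Since $\operatorname{argmin}R_A=A(\operatorname{argmin}R)$, Theorem 3.6(b) fails whenever the number of global modes is finite and greater than one.

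The probability of failure can be explicit. Take $S=\{\pm s\}$ above and $x_T=0$. The better of the two modes is given by the sign of
$$y^\top(\lambda KI+AA^\top)^{-1}As.$$
Given $A$, the signs at $\lambda\to0$ and $\lambda\to\infty$ differ with probability $\vartheta/\pi$, where $\vartheta$ is the angle between $(AA^\top)^{-1}As$ and $As$. On this event, uniqueness fails at some $\lambda>0$.

**Convex profiles do not imply log-concavity.** Write $x=(x',x_n)$ and $v=\|x'\|^2-x_n$. One additive coupling layer gives the non-convex function
$$R(x)=\|x'\|^2+v^2=x_n+(v+\tfrac12)^2-\tfrac14.$$
Let $\tilde R=x_n+(v+\frac12)_+^2-\frac14$. It is convex, coercive and at most $R$. Its MAP path, including the minimizer on $\{Ax=y\}$ at $\lambda=0$, solves
$$\nabla\tilde R(x)=2A^\top p,\qquad Ax+\lambda p=y.$$
Where $v\le-\frac12$, the gradient is the last coordinate vector, which almost surely lies outside the row space of $A$. So the path stays in $\{v>-\frac12\}$, where $\tilde R=R$ and the Hessian is positive definite. It is therefore the unique path for $R$, and it is $C^1$ on $[0,\Lambda]$ by the implicit function theorem.

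This flow satisfies Assumption 3.3 almost surely for every $m<n$. By Theorem 3.5, it does so for no $m\ge n$.

## 5 Conclusions

We have determined which priors have almost surely no jumps under Gaussian measurements. Excluding a null set of observations admits a dense family of priors in denoising and inpainting. Under Gaussian measurements it admits only ellipsoidal holes, and in NCS it admits nothing beyond convex profiles.

The theorems concern probability one. They give no general lower bound on the probability of a jump, and they do not say that AIPO reconstructs poorly when one occurs. They show that a global guarantee for other priors must either allow a failure probability or handle jumps.

## A Omitted Proofs

### A.1 Proof of Theorem 3.5

Following Fan (1953), call a pair $(f,R)$ **convexlike** if, for all $x_0,x_1$ and $\theta\in(0,1)$, some $x$ satisfies
$$f(x)\le\bar f:=(1-\theta)f(x_0)+\theta f(x_1),\qquad R(x)\le\bar r:=(1-\theta)R(x_0)+\theta R(x_1). \tag{2}$$
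This is equivalent to convexity of $t\mapsto\min_{R\le t}f$ on $[\min R,\infty)$.

A continuous coercive function $R$ has **property (C)** if $(f,R)$ is convexlike for every convex quadratic $f$ that is bounded below. This is condition (c) of the theorem. We need five lemmas.

**Lemma A.1.** *Suppose that the path almost surely does not jump. If $m\ge n$, then $R$ has (C). If $m<n$, then $R_A$ has (C) for every surjective $A\in\mathbb R^{m\times n}$.*

*Proof.* Replacing $(A,y)$ by $(A/k,y/k)$ has the same effect as replacing $\lambda$ by $k^2\lambda$. Taking a union of null sets over $k\in\mathbb N$, we find that almost every $(A,y)$ has no jump at any $\lambda>0$.

Fix such a pair, and let $f(x)=\|y-Ax\|^2$. Then $r(\lambda)=R(x^*(\lambda))$ is well defined. It is continuous, because minimizers are locally bounded and their limits are minimizers. Comparison with a zero of $R$ gives $r(\lambda)\to0$ as $\lambda\to\infty$.

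We verify (2). If $\bar r=0$, take whichever of $x_0,x_1$ has smaller $f$. Otherwise use
$$f(x^*(\lambda))+\lambda r(\lambda)\le\bar f+\lambda\bar r.$$
If $r(\lambda)=\bar r$ for some $\lambda$, take $x=x^*(\lambda)$. If not, then $r(\lambda)<\bar r$ for all $\lambda$, and we take a limit point of $x^*(\lambda)$ as $\lambda\to0$.

Since $\{R\le\bar r\}$ is compact, solvability of (2) is preserved under limits of $(A,y)$. It therefore holds for every $(A,y)$.

For $m\ge n$, this covers every convex quadratic that is bounded below, up to a constant. For $m<n$, apply it to $(BA,y)$ with arbitrary $B\in\mathbb R^{m\times m}$, taking for $x_0,x_1$ minimizers of $R$ over two given fibers of $A$. This gives (C) for $R_A$. ∎

**Lemma A.2.** *Property (C) passes to the restriction to any affine subspace $\Pi$.*

*Proof.* Let $x_0,x_1\in\Pi$. Extend $f$ from $\Pi$ by orthogonal projection, and apply (2) to $f+k\operatorname{dist}(\cdot,\Pi)^2$. The resulting points lie in $\{R\le\bar r\}$ and approach $\Pi$ as $k\to\infty$. Any limit point works. ∎

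For a continuous coercive function $\varphi$ on a line, a **bump** is a bounded component of $\{\varphi>\min\varphi\}$.

**Lemma A.3.** *Let $\varphi:\mathbb R\to\mathbb R$ have (C), and let $\mu=\min\varphi$.*

*(i) On a bump $(c-w,c+w)$, we have $\varphi(s)=\mu+g(w^2-(s-c)^2)$, where $g$ is continuous, convex and strictly increasing, with $g(0)=0$.*

*(ii) $\varphi$ is strictly monotone on each unbounded component of $\{\varphi>\mu\}$. Replacing $\varphi$ by $\mu$ on all bumps gives a convex function.*

*Proof.* By (C), the function $D_y(t)=\operatorname{dist}(y,\{\varphi\le t\})^2$ is convex on $[\mu,\infty)$ for every $y$.

If $y$ were a local minimizer with $\varphi(y)>\mu$, then $D_y$ would be discontinuous at the interior point $\varphi(y)$. So $\{\varphi>\mu\}$ contains no local minimizer. It follows that $\varphi$ is strictly monotone on the two unbounded components, and that on a bump it first increases strictly and then decreases strictly.

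Let $\alpha(t)<\beta(t)$ be the two points of a bump at level $t$, for $t$ strictly between $\mu$ and the top value. Fix such a level $t_0$. For $y$ slightly larger than $\alpha(t_0)$, we have $D_y(t)=(y-\alpha(t))^2>0$ near $t_0$. Thus $\alpha$ is locally Lipschitz, and so is $\beta$.

Suppose both are differentiable at $t_0$, and let $y$ be the midpoint of $\alpha(t_0)$ and $\beta(t_0)$. Near $t_0$,
$$D_y(t)=\min\{(y-\alpha(t))^2,\ (\beta(t)-y)^2\}.$$
The two entries agree at $t_0$. Convexity forces their derivatives to agree, so $\alpha'(t_0)+\beta'(t_0)=0$. Hence $(\alpha+\beta)/2$ is a constant $c$.

Now $D_c$ is the squared half-width of the bump at each level. It is continuous, convex and strictly decreasing up to the top value, so its inverse has the same properties. The formula $\varphi(s)=D_c^{-1}((s-c)^2)$ proves (i).

For (ii), let $\gamma(t)=\max\{s:\varphi(s)\le t\}$. As $y\to\infty$, the convex functions $(D_y-y^2)/(2y)$ converge pointwise to $-\gamma$. So $\gamma$ is concave, and $\varphi$ is convex and increasing on the right unbounded component. The left one is treated in the same way. Between them, the modified function is constant. ∎

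In the next two lemmas, $R$ has (C) on $\mathbb R^d$ with $d\ge2$. By Lemma A.2, we may apply Lemma A.3 on every line.

A **$t$-chord** is a nondegenerate segment such that $R=t$ at its endpoints, $R>t$ between them, and $R<t$ somewhere on the line through them. By Lemma A.3, it lies in a bump and has the same midpoint.

**Lemma A.4.** *For every $t$-chord there is a quadratic polynomial $q$, vanishing at the endpoints and strictly concave along the chord, such that $R=g(q)$ near both endpoints. Here $g$ is continuous and strictly increasing, with $g(0)=t$.*

The proof uses the identity behind John's (1938) equation for the X-ray transform. Deducing algebraicity from power sums of intersections with lines is a classical idea; see Wood (1984).

*Proof.* Choose coordinates $(s,b)\in\mathbb R\times\mathbb R^{d-1}$ in which the chord lies on the $s$-axis and is centered at $0$. Choose points $(\pm S,0)$ in its bump and levels $t_1,t_2$ with
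$$R(\pm S,0)<t_1<t<t_2<R(0,0).$$

For $a,b$ in small balls about $0\in\mathbb R^{d-1}$, consider the segment $\{(s,b+as):|s|\le S\}$. By continuity, $R$ exceeds $t_2$ at $s=0$, is below $t_1$ at $s=\pm S$, and stays above its minimum over the whole line. The segment therefore lies in one bump.

Fix $\tau\in[t_1,t_2)$ and define
$$M_k(a,b)=\int_{-S}^S s^k\operatorname{sign}(s)\,\mathbf 1\{\tau<R(s,b+as)<t_2\}\,ds.$$
The indicator is supported on two intervals, one in $s<0$ and one in $s>0$. They are mirror images about the center of the bump, so
$$M_0(a,b)=0.$$
Each $M_k$ is continuous by dominated convergence, since $R$ takes the values $\tau,t_2$ at only four points of the segment.

For every bounded measurable $\Phi$, the function $\Phi(s,b+as)$ is annihilated by $\partial_{a_j}-s\,\partial_{b_j}$ in the sense of distributions. Therefore
$$\partial_{b_j}M_{k+1}=\partial_{a_j}M_k.$$
By iteration, all $b$-derivatives of $M_k$ of order $k$ vanish. Averaging in $a$ against an approximate identity and using continuity, we conclude that $M_k(0,\cdot)$ is a polynomial of degree less than $k$.

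Set $a=0$. Let $c(b)$ be the center of the bump and $W_\tau(b)$ its squared half-width at level $\tau$. Then
$$M_k=\int_{\sqrt{W_{t_2}}}^{\sqrt{W_\tau}}\big[(c+u)^k-(c-u)^k\big]\,du,$$
which gives
$$M_1=W_\tau-W_{t_2},\qquad M_2=2cM_1,\qquad M_3=\Big(3c^2+\frac{W_\tau+W_{t_2}}2\Big)M_1.$$
The first formula shows that $W_\tau-W_{t_2}=\omega(\tau)>0$ does not depend on $b$. The second shows that $c$ is affine. The third then shows that $W_\tau$ is a polynomial of degree at most two.

Put $q(s,b)=W_t(b)-(s-c(b))^2$. At a point near either endpoint where $R=\tau$, we have
$$q=W_t-W_\tau=\omega(t)-\omega(\tau).$$
The right side is continuous and strictly increasing in $\tau$. Its inverse is the required $g$. ∎

**Lemma A.5.** *In Lemma A.4, $E=\{q>0\}$ is an ellipsoid and a component of $\{R>t\}$. Moreover, $R$ is a continuous, strictly increasing function of $q$ in a neighborhood of $\partial E$.*

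*Proof.* Translate so that the chord is $[0,u_0]$. Write $q(x)=p^\top x+x^\top Qx$ with $Q$ symmetric, and define
$$U=\{u:p^\top u>0,\ u^\top Qu<0\},\qquad X(u)=\frac{p^\top u}{-u^\top Qu}\,u.$$
Then $u_0\in U$ and $X(u_0)=u_0$. On the line spanned by $u\in U$, the polynomial $q$ is positive exactly between $0$ and $X(u)$. Since $R=g(q)$ near $0$, we have $R<t$ just before $0$ on this line and $R>t$ just after it.

Call $u\in U$ *good* if $[0,X(u)]$ is a $t$-chord and $R$ is a strictly increasing function of $q$ near $X(u)$. The vector $u_0$ is good.

*The good set is open.* On a nearby chord, $R>t$ close to the ends because $q>0$ there, and $R>t$ on the remainder by compactness. The other requirements are immediate.

*The good set is closed in $U$.* Let $u\in U$ be a limit of good vectors. Then $R\ge t$ on $[0,X(u)]$, with equality at the ends. The behavior near $0$ and Lemma A.3 show that this segment is a $t$-chord. Let $\tilde q$ be its polynomial from Lemma A.4, with quadratic part $\tilde Q$.

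Take a good $u'$ close to $u$. Near $0$ and near $X(u')$, both $q$ and $\tilde q$ vanish exactly on $\{R=t\}$. They thus share two roots on every line that is parallel to $u'$ and close to $0$. On all these lines,
$$\tilde q=\frac{u'^\top\tilde Qu'}{u'^\top Qu'}\,q.$$
The lines fill an open set, so the identity holds everywhere. The factor is positive, since both polynomials are positive inside $[0,X(u)]$. Hence $u$ is good.

It follows that the component $U_0$ of $U$ containing $u_0$ is good. In particular, $R(X(u))=t$ on $U_0$, so $X$ is bounded there.

*The matrix $Q$ is negative definite.* Otherwise choose $w\ne0$ with $w^\top Qw\ge0$. After a change of sign, either $p^\top w>0$, or $p^\top w=0$ and $u_0^\top Qw\ge0$. Follow the ray $u_r=u_0+rw$, $r\ge0$, on which $p^\top u_r\ge p^\top u_0>0$.

If $u_r^\top Qu_r$ has a first zero, then $X(u_r)$ is unbounded as $r$ approaches it. If it has none, then $w^\top Qw=0$ and $u_0^\top Qw\le0$, and
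$$X(u_r)=\frac{p^\top u_0+r\,p^\top w}{-u_0^\top Qu_0-2r\,u_0^\top Qw}\,u_r.$$
By our choice of sign, $p^\top w>0$ or $u_0^\top Qw=0$. In either case the scalar factor stays away from zero, and $X(u_r)$ is again unbounded. Both alternatives are contradictions.

Thus $E$ is an ellipsoid and $U=U_0$ is a half-space. The chords $[0,X(u)]$ cover $\overline E$, so $R>t$ in $E$ and $R=t$ on $\partial E$.

Near each boundary point, $R$ is a strictly increasing function of $q$. These neighborhoods cover a shell $\{|q|<\varepsilon\}$. The level sets of $q$ in the shell are connected because $d\ge2$, so $R$ is constant on each of them. For small $\varepsilon$, the resulting function of $q$ is $g$. ∎

*Proof of Theorem 3.5.* The implication (a)⇒(b) is immediate, and (b)⇒(c) is Lemma A.1.

**(c)⇒(d).** Consider any bump on any line, and choose a $t$-chord in it. Lemma A.5 gives an ellipsoid $E$, with some center $c$. Draw the line $\ell$ through $c$ and a zero of $R$. It meets $\overline E$ in a $t$-chord centered at $c$. So $c$ is the center of a bump on $\ell$ that descends to level $0$.

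For each $\tau\in(0,R(c))$, apply Lemma A.5 to the $\tau$-chord of this bump. The component $E_\tau$ of $\{R>\tau\}$ containing $c$ is then an ellipsoid. By the last assertion of that lemma, nearby levels give concentric homothetic ellipsoids. Since $(0,R(c))$ is connected, all $E_\tau$ are homothetic to $E$ about $c$.

Their union $H$ is an ellipsoid, and the values of $R$ on $H$ are determined by those on $\ell$. By Lemma A.3(i), $R$ has on $H$ the form required in Definition 3.1. It vanishes on $\partial H$, so $H$ is a component of $\{R>0\}$. The original bump meets $H$ and lies in $\{R>0\}$, so it is contained in $H$.

The distinct ellipsoids obtained in this way are disjoint and open, hence countable in number. Let $h=0$ on them and $h=R$ elsewhere. A line that misses them all has no bumps. On any other line, the minimum of $R$ is $0$ and the bumps are exactly the intersections with these ellipsoids. By Lemma A.3(ii), $h$ is convex on every line.

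**(d)⇒(a).** We use a standard estimate. Let $F$ be $\kappa$-strongly convex and $\psi$ convex, and let $z_\lambda$ minimize $F+\lambda\psi$ on a closed convex set. Adding the two optimality inequalities gives
$$\kappa\|z_\lambda-z_{\lambda'}\|^2\le(\lambda-\lambda')\big(\psi(z_{\lambda'})-\psi(z_\lambda)\big). \tag{3}$$
So the path is Lipschitz whenever $\psi$ is Lipschitz on a set containing it.

Almost surely $A$ is injective. Then $f(x)=\|y-Ax\|^2$ is strongly convex. Let $x_0$ be its minimizer.

Suppose that $x_0$ lies in no hole. The minimizer of $f+\lambda h$ lies in no hole either, since there it would be a local minimizer of $f$. As $R\ge h$, it is also the unique minimizer of $f+\lambda R$. It stays in the compact set $\{h\le h(x_0)\}$, so (3) applies.

Suppose instead that $x_0$ lies in a hole. Choose affine coordinates in which the hole is the unit ball. There $R=g(1-\|x\|^2)$, and $f=(x-x_0)^\top B(x-x_0)+\text{const}$ with $B\succ0$.

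Every minimizer of (1) satisfies $\|x_0\|\le\|x\|\le1$. Indeed, a point of smaller norm is worse than $x_0$. A point outside the closed ball is worse than the point where its segment to $x_0$ crosses the sphere.

Let $\nu_1$ be the least eigenvalue of $B$. Given $A$, there are countably many holes, so almost surely $x_0$ has a nonzero component in the corresponding eigenspace. For $0\le\nu<\nu_1$, the unique minimizer of $f-\nu\|x\|^2$ is
$$x(\nu)=(B-\nu I)^{-1}Bx_0.$$
The function $z(\nu)=\|x(\nu)\|^2$ is smooth, has positive derivative, and increases from $\|x_0\|^2$ to infinity.

Thus, for $z\in[\|x_0\|^2,1]$, the value $F(z)=\min_{\|x\|^2=z}f$ is attained only at $x(\nu(z))$, which depends smoothly on $z$. Moreover $F'(z)=\nu(z)$, so $F$ is strongly convex on this interval. Problem (1) reduces to minimizing $F(z)+\lambda g(1-z)$. The function $g(1-z)$ is convex, and it is Lipschitz on the interval because $x_0\ne0$. Now (3) completes the proof. ∎

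### A.2 Proof of Theorem 3.6

The implication (b)⇒(c) follows from (3), applied to $\|y-u\|^2+\lambda R_A(u)$. For (c)⇒(a), minimizers with the same $Ax$ have the same value of $R$.

Assume (a). By Lemma A.1 and the implication (c)⇒(d) of Theorem 3.5, every profile $R_A$ is perforated convex. It remains to exclude holes. Suppose that some $R_A$ has one.

**Reduction to planar profiles.** Since $2\le m<n$, we may choose coordinates in which $Ax=(x_1,x_3,\dots,x_{m+1})$ and the hole is centered at $0$. On the subspace $V=\{x:x_i=0\text{ for }4\le i\le m+1\}$, define
$$P_\theta x=(s_\theta(x),x_3),\qquad s_\theta(x)=x_1\cos\theta+x_2\sin\theta.$$
We call the first coordinate horizontal and the second the height.

Let $R_\theta$ be the profile of $R|_V$ under $P_\theta$. It is the restriction to a plane of an $m$-dimensional profile of $R$, so it has (C) by Lemma A.2. Its minimum is $\min_VR=0$, because $R_A$ vanishes on the boundary of its hole. Hence $R_\theta$ is perforated convex, and $R_0$ has a hole centered at the origin.

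Put $K_\tau=\{x\in V:R(x)\le\tau\}$, so that $\{R_\theta\le\tau\}=P_\theta K_\tau$.

**A chord that must close.** Fix $0<t<R_0(0)$. The set $K_t\cap\{x_3=0\}$ misses $\{x_1=0\}$. It splits by the sign of $x_1$ into compact sets $K^-$ and $K^+$, each containing a zero of $R$. The continuous function
$$w(\theta)=\min_{K^+}s_\theta-\max_{K^-}s_\theta$$
is positive at $0$ and negative at $\pi$. Let $\theta_*$ be its first positive zero.

For $0\le\theta<\theta_*$, the horizontal segment at height $0$ between $P_\theta K^-$ and $P_\theta K^+$ is a $t$-chord of $R_\theta$, of length $w(\theta)$. It lies in a hole $H_\theta$. It is also the chord at height $0$ of
$$E_\theta=H_\theta\cap\{R_\theta>t\},$$
an ellipse concentric with and homothetic to $H_\theta$.

**The top and bottom heights are constant.** Let $D_\theta$ denote $H_\theta$ with $\tau=0$, or $E_\theta$ with $\tau=t$. In both cases, $D_\theta$ is a component of the complement of $P_\theta K_\tau$.

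For $\theta,\theta'$ near any fixed point of $[0,\theta_*)$, these ellipses contain a common disc and lie in a common bounded set. Their radii of curvature are therefore bounded below. Set $\eta=|\theta-\theta'|\max_{K_t}\|x\|$ and
$$D'=\{(s,z):[s-\eta,s+\eta]\times\{z\}\subset D_{\theta'}\}.$$
For $x\in K_\tau$, the points $P_\theta x$ and $P_{\theta'}x$ have equal heights and differ by at most $\eta$. So the convex set $D'$ misses $P_\theta K_\tau$. For small $\eta$ it contains the center of the common disc, and thus $D'\subset D_\theta$.

By the curvature bound, $D_{\theta'}$ has a horizontal chord longer than $2\eta$ within height $O(\eta^2)$ of its top. Hence
$$\operatorname{top}(D_\theta)\ge\operatorname{top}(D_{\theta'})-O(|\theta-\theta'|^2).$$
Exchanging $\theta$ and $\theta'$ shows that the top height has derivative zero. It is therefore constant on $[0,\theta_*)$, and the same argument applies to the bottom height.

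**The contradiction.** The common center of $E_\theta$ and $H_\theta$ stays at height $0$, and their homothety ratio is a constant $\rho>0$. Thus $w(\theta)$ is $\rho$ times the length of the chord of $H_\theta$ at height $0$.

Choose $\delta>0$ such that $R\le t$ within distance $\delta$ of $K_0$. Each endpoint of that chord is the image of a point of $K_0$, so $R_\theta\le t$ within horizontal distance $\delta$ of it. The chord also contains points where $R_\theta>t$, so its length is at least $\delta$.

We obtain $w(\theta)\ge\rho\delta$ for all $\theta\in[0,\theta_*)$, which contradicts $w(\theta_*)=0$. No profile has a hole, and (b) follows. ∎
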